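\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\bf On when the Probabilistic Editor gets the variance right,\\
and how many conjugate components it needs}

\medskip
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
A Probabilistic Editor, or assumed density filter, follows each Bayesian update by
an approximation that preserves the first few moments. We consider smooth
parametric models and editors that are regular, in that they operate on the
root-$n$ scale and obey a moment bound. Whatever the approximating family, the
editor's variance is asymptotically correct if and only if its mean is efficient,
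and if and only if its skewness vanishes on average. For incomplete data from a
$d$-parameter exponential family, it follows that a regular editor must carry at
least $2d-2$ standard conjugate components to be correct, whenever the smallest
fraction of missing information is a simple eigenvalue. For $d\ge2$ this number
suffices, given a pilot estimator to which the recursion is reset finitely often.
For the weights of $J\ge3$ known densities, a count of hyperparameters had
suggested $J/2$ Dirichlet components. In the worst case, $J-1$ are necessary and
sufficient to represent the large-sample posterior mean and covariance, and $2J-4$
are necessary and sufficient for a regular editor to track them.

\medskip
\noindent{\em Some key words}: Assumed Density Filtering; Conjugate prior;
Cubature; Dirichlet mixture; Missing information; Probabilistic Editor; Skewness.
\end{abstract}

\section{Introduction}

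When data are incomplete, a conjugate prior turns into a mixture with more and more
components as the observations arrive. A long-standing remedy is to replace the
result of each update by a simpler distribution with the same mean and covariance.
This is the Probabilistic Editor of Athans et al.\ (1977), a form of the Assumed
Density Filtering from which Minka (2001) developed Expectation Propagation. No
single replacement changes the variance, but each one changes the way in which later
observations act on it. Interval estimates can be trusted only if these effects do
not accumulate.

Hjort and Titterington (2026) examine this question heuristically for simple
mixtures. They find that the variance comes out right for a normal approximation
to an unknown mean and for a Beta approximation to an unknown mixing weight. With
$J>2$ weights, one Dirichlet distribution cannot reproduce a general covariance
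matrix; see also Cowell et al.\ (1996) and Stephens (1997). They therefore propose
carrying a mixture of $K$ Dirichlets, obtain $K=J/2$ by equating the numbers of
hyperparameters and moments, and leave the construction open. Two questions remain.
What property of an approximating family makes the variance right? How many
conjugate components does it take to secure that property?

The closest results give sufficient conditions for particular schemes. Opper
(1998) argued that Gaussian filtering is efficient, and Chen and Ryzhov (2020)
proved consistency of several moment-matching recursions. Dehaene and Barthelm\'e
(2018) showed that Gaussian Expectation Propagation has an asymptotically exact
fixed point. Bernstein--von Mises theorems for online updating have been obtained
by Lee et al.\ (2025), with large mini-batches, and by Lee et al.\ (2026), in one
pass after a warm start. We know of no earlier necessary and sufficient condition
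that covers arbitrary approximating families, and of no lower bound on the number
of components that the recursion requires.

Section 3 gives such a condition, for smooth models and for editors that are
regular in the sense of Section 2. An editor that matches $\ell$ moments gets the
variance right exactly when its approximations are, on average, asymptotically
Gaussian up to order $\ell+1$. The outcome thus depends on the first moment that
is {\em not} matched. Section 4 turns this into a sharp count of conjugate
components for incomplete-data problems. Section 5 returns to mixing weights. There
the count $J/2$ is too small for every $J\ge4$, and we give a closed-form editor
with $2J-4$ components, the fewest with which a regular editor can be correct for
all component densities.

Several ingredients are classical. That third moments drive the noise in a
conditional covariance is familiar in nonlinear filtering (Kushner, 1967) and in
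stochastic localization (Eldan, 2013). Symmetric pairs of points are used in
cubature and in unscented filtering (Stroud, 1971; Julier and Uhlmann, 2004), and
our Lemma 3 extends to normal mixtures the lower bound for cubature of degree three
(see M\"oller, 1979). Stabilizing an efficient recursion by an auxiliary estimator
is also an old device; see Fabian (1978). Section 5.3 uses an argument from factor
analysis that goes back to Reiers{\o}l (1941).

\section{Overview of the recursive framework}

The observations $x_1,x_2,\ldots$ are independent, with density $f(x|\theta^*)$,
where $\theta^*$ lies in an open set $\Theta\subset\mathbb R^d$. Let $g_n$ and
$h_n$ be the values of $\nabla f/f$ and $\nabla^2f/f$ at $(x_n,\theta^*)$, with
derivatives taken in $\theta$. We assume the following smoothness throughout.

\medskip\noindent
(S) The Fisher information $I=E(g_1g_1\T)$ is nonsingular. For every $p$ there are
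a ball $U$ centred at $\theta^*$ and a function $H\ge1$, with $EH(x_1)^p<\infty$,
such that $f(x|\cdot)$ is positive and three times continuously differentiable on
$U$, and
\[
|\nabla^jf(x|\theta)|\le H(x)f(x|\theta')\qquad(\theta,\theta'\in U;\ 0\le j\le3).
\]
Differentiation under the integral gives $Eg_1=0$ and $Eh_1=0$.

Let $q_n$ be a distribution on $\Theta$ determined by the information
$\mathcal F_n$ available after $n$ observations, which may include auxiliary random
numbers. Write $m_n$ and $V_n$ for its mean and covariance, and
\[
q_n^+(d\theta)\propto f(x_{n+1}|\theta)\,q_n(d\theta)
\]
for its exact update. We call $(q_n)$ an {\em editor of order} $\ell\ge2$ if,
almost surely for all large $n$, $q_{n+1}$ has the same mean as $q_n^+$ and their
central moments of order $j$ differ by at most $n^{-(j+3)/2}$, for $2\le j\le\ell$.
Exact matching is the main case. The small tolerance is convenient in Section 4.3.
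Nothing else is assumed about how $q_{n+1}$ is chosen.

Put $\Delta_n=m_n-\theta^*$ and $W_n=nV_n$. Let $\av{\phi}_n$ be the expectation of
$\phi(Y)$ when $Y=n^{1/2}(\theta-m_n)$ and $\theta\sim q_n$. The {\em skewness} is
the array $\tau_n=\av{Y\otimes Y\otimes Y}_n$. The editor is {\em regular} if
\begin{equation}\label{reg}
\max_{n\le k\le2n}A_k=O_p(1),\qquad
A_k=k^{1/2}|\Delta_k|+|W_k^{-1}|+\av{|Y|^{\ell+3}}_k .
\end{equation}
So its error and its spread are on the usual $n^{-1/2}$ scale, and its moments are
not produced by tiny masses placed far away.

Following Hjort and Titterington (2026), we judge an editor against likelihood
theory. It has the {\em correct variance} if
\begin{equation}\label{V}
W_n\to I^{-1},
\end{equation}
and an {\em efficient mean} if
\begin{equation}\label{M}
n^{1/2}\Delta_n-I^{-1}n^{-1/2}\sum_{k\le n}g_k\to0 .
\end{equation}
Convergence is in probability unless stated otherwise. Whenever the exact posterior
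obeys the Bernstein--von Mises theorem, (\ref{V}) and (\ref{M}) imply that its total
variation distance from $N(m_n,V_n)$ tends to zero. If both hold almost surely,
regularity asks only for the moment bound in (\ref{reg}).

Finally, we say that $Z_k\to z$ {\em on average} if
$n^{-1}\sum_{n\le k<2n}|Z_k-z|^2\to0$ in probability.

\section{A general smooth model}

\subsection{Preamble}

\begin{theorem}
Under {\rm(S)}, the following are equivalent for a regular editor of order $\ell$.
\begin{itemize}
\item[\rm(a)] The variance is correct.
\item[\rm(b)] The mean is efficient.
\item[\rm(c)] The skewness $\tau_k$ tends to zero on average.
\item[\rm(d)] For every polynomial $\phi$ of degree at most $\ell+1$, $\av{\phi}_k$
tends on average to the expectation of $\phi$ under $N(0,I^{-1})$.
\end{itemize}
\end{theorem}

The reason lies in the orders of magnitude. An observation changes $W_n$ by a
systematic amount of order $n^{-1}$, which draws it towards $I^{-1}$. Skewness adds
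a random change of order $n^{-1/2}$. Over the next $n$ observations the two effects
are of the same size, so the second never becomes negligible.

\subsection{The recursive step}

For a vector $g$, a matrix $h$ and a polynomial $\phi$, define
\begin{gather*}
\tau_n[g]=\av{YY\T(g\T Y)}_n,\qquad \tau_n[h]=\av{Y(Y\T hY)}_n,\\
\kappa_n[h]=\tfrac12\av{(YY\T-W_n)(Y\T hY)}_n,\qquad
D_n(\phi)=\av{Y\phi}_n-W_n\av{\nabla\phi}_n .
\end{gather*}
Integration by parts shows that $D_n(\phi)=0$ if $q_n$ is normal. Let $\hat g$ and
$\hat h$ be $\nabla f/f$ and $\nabla^2f/f$ at $(x_{n+1},m_n)$, write
$H=H(x_{n+1})$, and put
\[
e_n=\int_{U^c}(1+|Y|^\ell)\frac{f(x_{n+1}|\theta)}{f(x_{n+1}|\theta^*)}\,q_n(d\theta),
\qquad \eps_n=H^3(n^{-3/2}+e_n).
\]

\begin{lemma}
Suppose that $|\Delta_n|$ is at most half the radius of $U$ and that
$\av{|Y|^{\ell+3}}_n\le A$, where $A\ge1$. Then
$E(e_n|\mathcal F_n)=O(n^{-3/2})$. Suppose also that $A^2\eps_n$ is below a small
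constant and that $q_{n+1}$ matches $q_n^+$ as in Section 2. Then
\begin{align}
m_{n+1}-m_n&=n^{-1}W_n\hat g+\tfrac12n^{-3/2}\tau_n[\hat h]+O(n^{-1/2}\eps_n),
\label{mean}\\
W_{n+1}-W_n&=n^{-1/2}\tau_n[\hat g]
+n^{-1}\{W_n-W_n\hat g\hat g\T W_n+\kappa_n[\hat h]\}+O(\eps_n),\label{var}\\
\av{\phi}_{n+1}-\av{\phi}_n&=n^{-1/2}D_n(\phi)\T\hat g+O(H^2/n+\eps_n),\label{mom}
\end{align}
for every monomial $\phi$ of degree at most $\ell$. The implied constants are
bounded by a polynomial in $A$.
\end{lemma}

The proof is in the Appendix. With $g=g_{n+1}$ and $h=h_{n+1}$, Taylor's theorem
and (S) also give
\begin{equation}\label{taylor}
|\hat g-g|+|\hat h-h|=O(H^2|\Delta_n|),\qquad
\hat g=g+(h-gg\T)\Delta_n+O(H^3|\Delta_n|^2).
\end{equation}

\subsection{Proof of Theorem 1}

Take $p=8$ in (S), fix $C\ge2$ and consider the steps $n\le k\le Cn$. Let $\sigma$
be the first $k\ge n$ at which $A_k>A$. By (\ref{reg}), applied to finitely many
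dyadic ranges, $\limsup_n{\rm pr}(\sigma\le Cn)$ tends to zero as $A\to\infty$. We
may therefore fix $A$ and argue on the event $\sigma>Cn$. Whenever we take moments
of a sum, its $k$th term is understood to carry the $\mathcal F_k$-measurable factor
$1(k<\sigma)$. By bounded convergence, a quantity that is bounded before $\sigma$
and converges in probability also converges on average.

Over this range $\max H^3=O_p(n^{3/8})$ and $\sum(k^{-3/2}+e_k)=O_p(n^{-1/2})$.
Hence $\sum\eps_k=o_p(1)$, and with probability tending to one Lemma 1 applies at
every step before $\sigma$.

\begin{lemma}
Let $Z_k$, for $n\le k\le2n$, be real random variables, possibly depending on $n$,
such that for $k<\sigma$
\begin{equation}\label{form}
Z_{k+1}-Z_k=n^{-1/2}D_k\T g_{k+1}+O\{H(x_{k+1})^2/n+\eps_k\},
\end{equation}
where $D_k$ is $\mathcal F_k$-measurable and bounded. Let $z$ be a constant.
\begin{itemize}
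\item[\rm(i)] If $Z_k\to z$ on average, then $Z_n\to z$ in probability.
\item[\rm(ii)] If $Z_{k(n)}\to z$ in probability for every sequence
$k(n)\in[n,2n]$, then $D_k\to0$ on average.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N$ be the martingale obtained by summing the first term in (\ref{form}).
Divide $[n,2n]$ into $b$ nearly equal blocks. By the law of large numbers, the
remainders in a block have absolute sum at most $c/b+o_p(1)$. Here and below $c$
does not depend on $b$.

For (i), Doob's inequality bounds the expected maximum of $N^2$ over the first
block by $c/b$. On that block, therefore, $\max|Z_k-Z_n|=O_p(b^{-1/2})+o_p(1)$,
while $\min|Z_k-z|=o_p(1)$ by hypothesis. Let $n\to\infty$ and then $b\to\infty$.

For (ii), let $N_i$ be the increment of $N$ over block $i$, and $Q_i$ the increment
of its predictable variation. The increment of $Z$ over a block is $o_p(1)$, so
$|N_i|\le c/b+o_p(1)$ and $\sum N_i^2\le c^2/b+o_p(1)$. The variables $N_i^2-Q_i$
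are martingale differences, with second moments $O(b^{-2})$ by Burkholder's
inequality. Their sum is thus $O_p(b^{-1/2})$, uniformly in $n$. Letting
$n\to\infty$ and then $b\to\infty$ shows that
$\sum Q_i=n^{-1}\sum D_k\T ID_k\to0$ in probability. As $I$ is positive definite,
(ii) follows.
\end{proof}

By (\ref{mom}) and (\ref{taylor}), $Z_k=\av{\phi}_k$ satisfies (\ref{form}), with
$D_k=(n/k)^{1/2}D_k(\phi)$, whenever $\phi$ has degree at most $\ell$.

\medskip
{\em (a) implies (d).} Suppose that all moments of $Y$ up to order $j\le\ell$
converge in probability to those of $N(0,I^{-1})$. For $j=2$ this is (a). If $\phi$
has degree $j$, Lemma 2(ii) gives $D_k(\phi)\to0$ on average. Now
\[
\av{Y\phi}_k=D_k(\phi)+W_k\av{\nabla\phi}_k,
\]
and the normal moments satisfy $E(Y\phi)=I^{-1}E(\nabla\phi)$. So the moments of
order $j+1$ converge on average to their normal values. If $j<\ell$, Lemma 2(i)
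turns this into convergence in probability, and the induction continues.

\medskip
{\em (d) implies (c)}, because $\ell+1\ge3$.

\medskip
{\em (c) implies (a).} Sum (\ref{var}), using (\ref{taylor}). The term
$k^{-1/2}\tau_k[\hat g]$ is $k^{-1/2}\tau_k[g_{k+1}]+O(|\tau_k|H^2/k)$. By (c) and
bounded convergence, the first part sums to a martingale whose variance tends to
zero, and the second has a sum whose expected absolute value tends to zero. The
terms $k^{-1}W_k(g_{k+1}g_{k+1}\T-I)W_k$ and $k^{-1}\kappa_k[h_{k+1}]$ sum to
martingales with variance $O(n^{-1})$. Hence, uniformly in $n\le l\le Cn$,
\[
W_l=W_n+\sum_{n\le k<l}k^{-1}(W_k-W_kIW_k)+o_p(1).
\]
This is Euler's scheme for $dW/d\log k=W-WIW$, an equation that is linear in
$W^{-1}$. Its solution is bounded, and Gronwall's inequality gives
\[
W_l=\{(1-n/l)I+(n/l)W_n^{-1}\}^{-1}+o_p(1).
\]
Take $n=\lceil l/C\rceil$. Since $W_n^{-1}=O_p(1)$ and $C$ is arbitrary, (a) follows.

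\medskip
{\em (a) is equivalent to (b).} Put $R_k=k\Delta_k-I^{-1}\sum_{i\le k}g_i$, so that
(b) says $R_n=o_p(n^{1/2})$. By (\ref{mean}) and (\ref{taylor}), with $g=g_{k+1}$
and $h=h_{k+1}$,
\begin{align*}
R_{k+1}-R_k={}&(W_k-I^{-1})g+(\Id-W_kI)\Delta_k\\
&+W_k(h-gg\T+I)\Delta_k+\tfrac12k^{-1/2}\tau_k[h]+O(k^{1/2}\eps_k).
\end{align*}
Each coordinate of $n^{-1/2}R_k$ thus satisfies (\ref{form}), with $D_k$ a row of
$W_k-I^{-1}$. If (b) holds, Lemma 2(ii) gives $W_k\to I^{-1}$ on average, and
Lemma 2(i), applied to the entries of $W_k$, gives (a).

Conversely, assume (a). The first two terms have sums $o_p(n^{1/2})$, and the next
two sum to martingales with variance $O(1)$. So $R_l=R_n+o_p(n^{1/2})$ for
$n=\lceil l/C\rceil$. Regularity gives $R_n=O_p(n^{1/2})$, and $C$ is arbitrary, so
(b) follows. \qed

\subsection{Editors with negligible skewness}

Theorem 1 assumes regularity. We now construct editors for which it can be proved.
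Let $Q(m,V)$ be a rule that assigns a distribution to a proposed mean and
covariance. Call it {\em balanced} if it is defined whenever $|m-\theta^*|$ and
$|V|$ are small and $\lambda_{\min}(V)\ge|V|^{3/2}>0$, and if, uniformly in this
range, it has
\begin{equation}\label{bal}
\begin{gathered}
\mbox{mean }m,\qquad\mbox{covariance }V+O(|V|^3),\\
\mbox{third central moments }O(|V|^2),\qquad
\textstyle\int|\theta-m|^5\,dQ=O(|V|^{5/2}).
\end{gathered}
\end{equation}

Condition (S) is local and allows the likelihood to have false modes. To keep the
recursion away from them we use a {\em pilot}, meaning an estimator with
$\tilde\theta_n-\theta^*=o(n^{-2/5})$ almost surely. If $\theta$ is a smooth
function of the expectations of finitely many statistics with finite variances,
their running averages provide one, by the law of the iterated logarithm.

Start from any prior $q_0$. At time $n$ compute the mean $m$ and covariance $V$ of
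$q_{n-1}^+$. Put $q_n=Q(m,V)$ if this is defined and
\begin{equation}\label{test}
|m-\tilde\theta_n|\le n^{-2/5},\qquad
(\log n)^{-1}\Id\preceq nV\preceq(\log n)\Id .
\end{equation}
Otherwise {\em restart}, putting $q_n=Q(\tilde\theta_n,n^{-1}\Id)$, or $q_n=q_0$ if
that is undefined.

\begin{theorem}
Under {\rm(S)}, with a balanced rule and a pilot, there are almost surely only
finitely many restarts. The recursion is a regular editor of order two, and
{\rm(\ref{V})} and {\rm(\ref{M})} hold almost surely, with errors $O(n^{-1/4})$.
\end{theorem}

\begin{proof}
Take $p$ large in (S), so that almost surely $H(x_n)\le n^{1/p}$ eventually. Write
$\Ot(a_n)$ for a quantity that is almost surely $O(n^{c/p}a_n)$, where $c$ is an
absolute constant. Whether or not time $n$ is a restart, (\ref{bal}) and
(\ref{test}) show that, for large $n$, $|\Delta_n|\le2n^{-2/5}$ and that
$|W_n^{-1}|$, $\av{|Y|^5}_n$ and $n^{1/2}|\tau_n|$ are bounded by a fixed power of
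$\log n$. All sums below begin at a late enough time.

By Lemma 1 the conditional expectations of $n^{1/2-1/p}e_n$ are summable, and so
these nonnegative variables are themselves almost surely summable. Consequently
\[
\eps_n=\Ot(n^{-1/2}),\qquad\sum_{k\le n}k\eps_k=\Ot(n^{1/2}),\qquad
\sum_{k\le n}k^{3/5}\eps_k=\Ot(n^{1/10}).
\]
Let $P_n=V_n^{-1}=nW_n^{-1}$, and consider a step without a restart. The right-hand
side of (\ref{var}) is $\Ot(n^{-1}+\eps_n)$. Expanding the inverse and using
(\ref{taylor}) gives
\begin{equation}\label{prec}
P_{n+1}-P_n=I+\xi_{n+1}+\Ot(n^{-2/5}+n\eps_n),
\end{equation}
where, with $g=g_{n+1}$ and $h=h_{n+1}$,
\[
\xi_{n+1}=gg\T-I-W_n^{-1}\{\kappa_n[h]+n^{1/2}\tau_n[g]\}W_n^{-1}.
\]
By (\ref{mean}), $P_n(m_{n+1}-m_n)=\hat g+\Ot(n^{1/2}\eps_n)$ and
$m_{n+1}-m_n=\Ot(n^{-1})$. With (\ref{taylor}) and (\ref{prec}) this yields
\begin{equation}\label{lin}
P_{n+1}\Delta_{n+1}-P_n\Delta_n
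=g+(h-gg\T+I+\xi_{n+1})\Delta_n+\Ot(n^{-4/5}+n^{3/5}\eps_n).
\end{equation}

Both $\xi_{n+1}$ and the second term on the right of (\ref{lin}) are defined at all
large times, including restarts. Set them to zero at the finitely many times when
the above $\mathcal F_n$-measurable bounds fail. They are then martingale
differences whose variances are at most $1$ and $n^{-4/5}$ respectively, up to
powers of $\log n$. By martingale convergence and Kronecker's lemma their partial
sums are $\Ot(n^{1/2})$ and $\Ot(n^{1/10})$. If there is no restart in $(s,n]$, we
therefore have, with constants that do not depend on $s$,
\begin{equation}\label{sums}
P_n=P_s+(n-s)I+\Ot(n^{3/5}),\qquad
P_n\Delta_n=P_s\Delta_s+\sum_{s<k\le n}g_k+\Ot(n^{1/5}).
\end{equation}

Suppose that $s<n$ are consecutive restarts, with $s$ large. Lemma 1 applies with
$q_{n-1}^+$ in place of $q_n$, so (\ref{sums}) holds for the pair $(m,V)$ proposed
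at time $n$. Since $P_s=s\{\Id+o(1)\}$, the eigenvalues of $nV$ lie between fixed
positive constants. Since $P_s\Delta_s=o(s^{3/5})$, we have
$m-\theta^*=o(n^{-2/5})$. The proposal thus passes (\ref{test}) and $Q(m,V)$ is
defined, a contradiction.

Now fix $s$ beyond the last restart. By (\ref{sums}) the errors in (\ref{V}) and
(\ref{M}) are $\Ot(n^{-2/5})$ and $\Ot(n^{-3/10})$, which are $O(n^{-1/4})$ for
large $p$. Together with (\ref{bal}) this gives regularity. The covariance is
matched to within $O(n^{-3})$, so the recursion is an editor of order two.
\end{proof}

Equation (\ref{prec}) explains both positive findings of Hjort and Titterington
(2026). For a normal approximation $\tau_n=0$ and $\kappa_n[h]=W_nhW_n$, so the
gain in precision is the observed information $gg\T-h$. For a Beta approximation
$n^{1/2}\tau_n$ is of order one, and the gain contains an extra multiple of the
score. This is why their second example agrees with likelihood theory only after
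expectations are taken.

\section{Incomplete data from an exponential family}

\subsection{Preamble}

Let a complete observation have density $\exp\{\eta\T T-\psi(\eta)\}$, in a minimal
$d$-parameter family with open natural parameter space, and let $x$ be a function
of that observation. We use the mean parameter $\theta=\nabla\psi(\eta)$ and write
$\Sigma(\theta)=\nabla^2\psi(\eta)$. Under the standard conjugate distribution
$\pi_{L,\mu}$, where $L>0$ and $\mu\in\Theta$, the density of $\eta$ is proportional
to $\exp[L\{\mu\T\eta-\psi(\eta)\}]$. It is proper, and under it $\theta$ has mean
$\mu$ (Diaconis and Ylvisaker, 1979, Theorems 1 and 2).

We assume that the information $I$ in $x$ is nonsingular, and that $\theta$ has a
finite fifth moment under some $\pi_{L_0,\mu_0}$. The setting includes finite
normal mixtures with all parameters unknown, at points where $I$ is nonsingular.
When the missing information is a label, the exact update of a finite mixture of
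conjugate distributions is another such mixture.

Condition (S) then holds. Relative to its law at $\theta^*$, the density of $x$ is
\[
E[\exp\{(\eta-\eta^*)\T T-\psi(\eta)+\psi(\eta^*)\}\,|\,x].
\]
For $|\eta-\eta^*|\le c$, this density and its first three derivatives are bounded
by a multiple of $E(e^{2c|T|}|x)$. By Jensen's inequality so is its reciprocal. We
can take $H$ to be a multiple of the square of this bound, which has a finite $p$th
moment when $c$ is small.

The eigenvalues of $\Id-\Sigma(\theta^*)I$ are the fractions of missing
information. Let $r$ be the number of them, counted with multiplicity, that exceed
the smallest. Thus $r=d-1$ when the smallest is simple.

\begin{theorem}
Under the assumptions of this section the following hold.
\begin{itemize}
\item[\rm(i)] Let every $q_n$ of a regular editor be a mixture of at most $K$
distributions $\pi_{L,\mu}$, with arbitrary weights, means and precisions. If
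$K<2r$, the variance is not correct and the mean is not efficient.
\item[\rm(ii)] Given a pilot, there is a regular editor of order two, with
$\max(1,2d-2)$ such components, for which {\rm(\ref{V})} and {\rm(\ref{M})} hold
almost surely.
\end{itemize}
\end{theorem}

Both parts use Laplace's method. As $L\to\infty$, uniformly for $\mu$ near
$\theta^*$, the law of $L^{1/2}(\theta-\mu)$ under $\pi_{L,\mu}$ approaches
$N\{0,\Sigma(\mu)\}$ in total variation, and
\begin{equation}\label{lap}
\begin{gathered}
{\rm cov}(\theta)=L^{-1}\Sigma(\mu)+L^{-2}\Sigma_1(\mu)+O(L^{-3}),\\
E(\theta-\mu)^{\otimes3}=O(L^{-2}),\qquad E|\theta-\mu|^5=O(L^{-5/2}),
\end{gathered}
\end{equation}
with $\Sigma_1$ smooth. The usual expansion applies because the exponent is smooth
and strictly concave, with its maximum where $\theta=\mu$. To control the tails,
factor out the density of $\pi_{L_0,\mu_0}$. By concavity the remaining factor is
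exponentially small, relative to its maximum, outside any fixed neighbourhood of
that point.

\subsection{The lower bound}

\begin{lemma}
Suppose that $\sum_{j=1}^Kw_jN(y_j,s_j\Id)$, with $w_j>0$ and $s_j\ge0$, is a
distribution on $\mathbb R^d$ whose first and third moments vanish. If the smallest
eigenvalue of its covariance matrix $\Gamma$ has multiplicity $d-r$, then $K\ge2r$.
\end{lemma}

\begin{proof}
Put $S=\sum w_jy_jy_j\T=\Gamma-(\sum w_js_j)\Id$ and $v=\sum w_js_jy_j$. The third
moments vanish, so
\begin{equation}\label{third}
\sum_jw_j(u\T y_j)^3+3(u\T v)|u|^2=0\qquad(u\in\mathbb R^d).
\end{equation}
If $S$ is singular, then $\sum w_js_j$ is the smallest eigenvalue of $\Gamma$. The
range $F$ of $S$ has dimension $r$ and contains $v$ and every $y_j$. Adding to
$u\in F$ a nonzero vector orthogonal to $F$ changes only $|u|^2$ in (\ref{third}),
so $v=0$. If $S$ is nonsingular, let $F$ instead be a hyperplane through the origin
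orthogonal to $v$, which has dimension $d-1\ge r$.

In either case the projections $z_j$ of the $y_j$ on $F$ span $F$, and
$\sum w_j(u\T z_j)^3=0$ for all $u\in F$. Choose $u\in F$ that is orthogonal to no
nonzero $z_j$. Differentiating twice gives
\[
\sum_{j:\,u\T z_j>0}w_j|u\T z_j|\,z_jz_j\T=\sum_{j:\,u\T z_j<0}w_j|u\T z_j|\,z_jz_j\T .
\]
The two groups of vectors therefore span the same subspace. Together they span $F$,
so each group has at least $\dim F\ge r$ members.
\end{proof}

{\em Proof of Theorem 3(i).} Suppose that the variance is correct or that the mean
is efficient. By Theorem 1, $W_k\to I^{-1}$ and $\tau_k\to0$ on average. With
(\ref{reg}), this lets us select times $k\to\infty$, and one realization of $q_k$ at
each, such that $A_k$ is bounded, $W_k\to I^{-1}$ and $\tau_k\to0$. Pass to a
subsequence along which the mixture weights converge.

Consider a component $\pi_{L,\mu}$ whose weight has a positive limit. Under it $Y$
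has bounded second moments, so $k^{1/2}(\mu-m_k)$ is bounded and the component
concentrates at $\theta^*$. This forces $L\to\infty$, since for bounded $L$ the
density of $\eta$ varies by a bounded factor over a fixed ball about $\eta^*$. The
normal approximation then shows that $k/L$ is bounded. Along a further subsequence
the law of $Y$ under this component tends to $N\{y,s\Sigma(\theta^*)\}$, for some
$y$ and $s\ge0$.

The other components do not affect the weak limit. Since the fifth moments of the
whole mixture are bounded, its first three moments converge to those of the limit.
So $\Sigma(\theta^*)^{-1/2}Y$ has a limit of the kind in Lemma 3, with at most $K$
components and $\Gamma=\Sigma(\theta^*)^{-1/2}I^{-1}\Sigma(\theta^*)^{-1/2}$. The
smallest eigenvalue of $\Gamma$ has multiplicity $d-r$, and hence $K\ge2r$. \qed

\subsection{An editor with $2d-2$ components}

{\em Proof of Theorem 3(ii).} By Theorem 2, started from a conjugate prior, it is
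enough to find a balanced rule. Given $(m,V)$, let $t$ be the smallest eigenvalue of
$\Sigma(m)^{-1}V$. The matrix $S=V-t\Sigma(m)$ is positive semidefinite and
singular, so $S=\sum_{i=1}^{d-1}b_ib_i\T$ for some vectors $b_i$. Let $Q_0(m,V)$ be
the equally weighted mixture of the $\pi_{L,\mu}$ with $L=1/t$ and
\begin{equation}\label{nodes}
\mu=m\pm(d-1)^{1/2}b_i\qquad(i=1,\ldots,d-1).
\end{equation}
For $d=1$ take the single component with $\mu=m$.

The points (\ref{nodes}) have mean $m$, covariance $S$ and vanishing odd central
moments. By (\ref{lap}), $Q_0$ has mean $m$ and fifth absolute central moment
$O(|V|^{5/2})$. Within each pair the covariances differ by $O(t|V|^{1/2})$ and the
displacements are opposite, so the third central moments of $Q_0$ are $O(|V|^2)$.
Its covariance is
\[
V+G(V)+O(|V|^3),\qquad
G(V)=\tfrac12t\sum_{i,j}S_{ij}\,\partial_i\partial_j\Sigma(m)+t^2\Sigma_1(m).
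\]
Both $t$ and $S$ are Lipschitz functions of $V$. Thus $G(V)=O(|V|^2)$, and $G$ has
local Lipschitz constant $O(|V|)$. It follows that the corrected rule
\[
Q(m,V)=Q_0\{m,\,2V-{\rm cov}\,Q_0(m,V)\}
\]
has covariance $V+O(|V|^3)$. Its second argument is positive definite when $|V|$ is
small and $\lambda_{\min}(V)\ge|V|^{3/2}$, so $Q$ is balanced. \qed

\section{Mixture of $J$ known distributions}

\subsection{Preamble}

Let $f(x|\theta)=\sum_{j=1}^J\theta_jf_j(x)$, where $J\ge3$, the known densities
$f_j$ are linearly independent and every $\theta_j^*$ is positive. The parameter
consists of the first $d=J-1$ weights. This is a case of Section 4, with $T$ the
vector of label indicators, $\Sigma(\theta)={\rm diag}(\theta)-\theta\theta\T$ and
$\pi_{L,\mu}={\rm Dir}(L\mu_1,\ldots,L\mu_J)$. Linear independence makes $I$
nonsingular.

\begin{theorem}
In this model the following hold.
\begin{itemize}
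\item[\rm(i)] If $m_n\to\theta^*$ and $nV_n\to I^{-1}$, then for large $n$ some
mixture of $J-1$ Dirichlets has mean $m_n$ and covariance $V_n$.
\item[\rm(ii)] There is a regular editor with $2J-4$ Dirichlet components which,
almost surely, matches the mean and covariance exactly at all but finitely many
steps and satisfies {\rm(\ref{V})} and {\rm(\ref{M})}.
\item[\rm(iii)] Let $f_j$ be the $N(\omega c_j,1)$ density, where the $c_j$ are
distinct and nonzero and $\sum\theta_j^*c_j=0$. For all small $\omega>0$, no mixture
of fewer than $J-1$ Dirichlets has the moments in {\rm(i)} when $n$ is large, and no
regular editor with fewer than $2J-4$ Dirichlet components satisfies
{\rm(\ref{V})} or {\rm(\ref{M})}.
\end{itemize}
\end{theorem}

For $J=4$, therefore, counting hyperparameters suggests two components, whereas
three can be needed to represent the moments and four to track them with a regular
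editor.

\subsection{Moment matching in closed form}

Consider Dirichlets with a common total $L$, whose means have average $m$ and
covariance $S$. With $t=1/(L+1)$, the covariance of their mixture is exactly
\[
S+t\{\Sigma(m)-S\}=t\Sigma(m)+(1-t)S.
\]
To make this equal to $V$, put
\begin{equation}\label{closed}
t=\lambda_{\min}\{\Sigma(m)^{-1}V\},\qquad L=t^{-1}-1,\qquad
\frac{V-t\Sigma(m)}{1-t}=BB\T,
\end{equation}
where $B$ has columns $b_1,\ldots,b_{d-1}$.

For (i), take the means to be $m+Bz_1,\ldots,m+Bz_d$, with equal weights, where the
$z_j$ are the vertices of a regular simplex in $\mathbb R^{d-1}$ with mean zero and
identity covariance. They lie in $\Theta$ for large $n$, because $B=O(n^{-1/2})$.

For (ii), use the means (\ref{nodes}). The mean and covariance are matched exactly,
and the rule is balanced by the bounds of Section 4.3. A pilot is always available.
Indeed, with $f_+=\sum_jf_j$, the bounded statistics $f_j(x)/f_+(x)$ have
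expectations $\sum_l(\int f_jf_l/f_+)\theta_l$. This Gram matrix is nonsingular, so
we can solve for $\theta$ from their running averages. Theorem 2 now applies.

\subsection{Why counting hyperparameters fails}

We prove (iii). Write $p$ for the full vector of $J$ mean weights under a mixture of
$K$ Dirichlets, and $M$ for its $J\times J$ matrix of uncentred second moments. If
the components have weights $w_k$, means $p_k$ and totals $t_k^{-1}-1$, then
\[
M=R+D,\qquad R=\sum_kw_k(1-t_k)p_kp_k\T,\qquad D=\sum_kw_kt_k\,{\rm diag}(p_k).
\]
Here $D$ is diagonal and positive definite, and $R$ is positive semidefinite with
rank at most $K$. This is the structure of a factor analysis model, and it is the
rank that limits what can be matched.

Let $V$ be the covariance of the first $d$ weights, let ${\bf1}$ be the vector of
$J$ ones, and let $P$ consist of the first $d$ rows of $\Id-p{\bf1}\T$. Direct
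multiplication gives $M^{-1}={\bf1}{\bf1}\T+P\T V^{-1}P$. At $p=\theta^*$ we have
$P\T g_1=\rho-{\bf1}$, where $\rho_j=f_j(x_1)/f(x_1|\theta^*)$. For the moments in
(i), therefore,
\[
n^{-1}M^{-1}\to\Omega=E\{(\rho-{\bf1})(\rho-{\bf1})\T\}.
\]
In the normal example $\rho_j-1=\omega c_jx_1+O(\omega^2)$ in mean square, so
$\Omega_{jl}=\omega^2c_jc_l+O(\omega^3)$.

For small $\omega$ and large $n$, multiplying row $j$ and column $j$ by the sign of
$c_j$, for every $j$, thus makes all entries of $D^{1/2}M^{-1}D^{1/2}$ positive. By
the Perron--Frobenius theorem its largest eigenvalue is simple. Since $M\succeq D$,
all its eigenvalues are at most one, and the multiplicity of the eigenvalue one is
the nullity of $R$. That nullity is therefore at most one, and $K\ge J-1$.

The same expansion shows that $\omega^{-2}I$ tends to a matrix of rank one as
$\omega\to0$. For small $\omega$ the largest eigenvalue of $\Sigma(\theta^*)I$ is
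then simple, so $r=J-2$, and Theorem 3(i) gives $K\ge2J-4$. \qed

\subsection{Discussion}

The editor of Theorem 4(ii) has the right mean and covariance, so intervals based
on these two moments are asymptotically valid. Its shape is not in general
Gaussian, but this can be repaired with a number of components that does not grow
with $n$. Replace (\ref{nodes}) by $m+Bz$, where $z$ has any symmetric, finitely
supported law on $\mathbb R^{d-1}$ with identity covariance. The rule is still
balanced. By Laplace's method, the law of $Y$ is within $o(1)$ in total variation of
a mixture of translates, by $n^{1/2}Bz$, of a fixed nondegenerate normal law. Its
limiting distance from $N(0,I^{-1})$ is thus at most a constant times the
Wasserstein distance between the law of $z$ and $N(0,\Id)$, and that distance can
be made arbitrarily small.

The results also apply when the components are point masses, as in sigma-point and
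ensemble methods that reweight by the likelihood and then match two moments.
Although $d+1$ points can represent any small covariance matrix, the second half of
the proof of Lemma 3, with $F=\mathbb R^d$, shows that a regular editor needs $2d$
to be correct. The $2d$ points obtained by adding the columns of $\pm(dV)^{1/2}$ to
$m$ form a balanced rule, so with a pilot this number suffices.

Three questions are left open. First, the bound $2J-4$ is proved for regular
editors. If components of vanishing weight may contribute to the low-order moments,
we have only the bound $J-1$. Secondly, Theorem 3(i) concerns conjugate
distributions with one precision hyperparameter. Theorem 1 applies equally to
families with several, but we have not found the least number of components for
them. Thirdly, the log-likelihood for mixing weights is concave, and it may be
possible to dispense with the pilot in that case.

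\section{Appendix: The recursive step}

We prove Lemma 1. Outside $U$ we have $|Y|\ge cn^{1/2}$ for some $c>0$. The
likelihood ratio in $e_n$ has expectation at most one, and so
$E(e_n|\mathcal F_n)=O(An^{-3/2})$.

Put $x=x_{n+1}$ and $\delta=\theta-m_n=n^{-1/2}Y$. For $\theta\in U$, Taylor's
theorem and (S) give
\[
\frac{f(x|\theta)}{f(x|m_n)}
=1+\hat g\T\delta+\tfrac12\delta\T\hat h\delta+O(H|\delta|^3).
\]
For $\theta\notin U$, $|\delta|$ is bounded below, so the three polynomial terms
are themselves $O(H|\delta|^3)$, while the left-hand side is at most
$Hf(x|\theta)/f(x|\theta^*)$. For a monomial $\phi$ of degree at most $\ell$ it
follows that
\[
\int\phi(Y)\frac{f(x|\theta)}{f(x|m_n)}\,q_n(d\theta)
=\av{\phi}_n+n^{-1/2}\hat g\T\av{Y\phi}_n
+\frac{\av{\phi\,Y\T\hat hY}_n}{2n}+O(\eps_n).
\]
For $\phi=1$ the second term is zero. Since $Hn^{-1/2}\le\eps_n^{1/3}$, the integral
is then at least $1/2$ when $A^2\eps_n$ is small. On dividing, we find that the
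expectation of $\phi(Y)$ under $q_n^+$ is
\begin{equation}\label{tilt}
\av{\phi}^+=\av{\phi}_n+n^{-1/2}\hat g\T\av{Y\phi}_n
+\frac{\av{(\phi-\av{\phi}_n)\,Y\T\hat hY}_n}{2n}+O(\eps_n).
\end{equation}

Taking $\phi$ to be a coordinate gives
\[
b:=\av{Y}^+=n^{-1/2}W_n\hat g+(2n)^{-1}\tau_n[\hat h]+O(\eps_n),
\]
which is (\ref{mean}), because $m_{n+1}-m_n=n^{-1/2}b$. For a monomial of degree
$j\le\ell$, the matching condition says that
\begin{equation}\label{match}
\av{\phi}_{n+1}=(1+n^{-1})^{j/2}\av{\phi(Y-b)}^++O(n^{-3/2}).
\end{equation}
For $j=2$ this reads $W_{n+1}=(1+n^{-1})(\av{YY\T}^+-bb\T)+O(n^{-3/2})$. As
$bb\T=n^{-1}W_n\hat g\hat g\T W_n+O(\eps_n)$, equation (\ref{tilt}) gives
(\ref{var}).

In general, $|b|=O(Hn^{-1/2}+\eps_n)$, and (\ref{tilt}) gives the same bound for
$\av{\nabla\phi}^+-\av{\nabla\phi}_n$. Hence
\begin{align*}
\av{\phi(Y-b)}^+&=\av{\phi}^+-b\T\av{\nabla\phi}^++O(|b|^2)\\
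&=\av{\phi}_n+n^{-1/2}\hat g\T\{\av{Y\phi}_n-W_n\av{\nabla\phi}_n\}+O(H^2/n+\eps_n).
\end{align*}
Substitution in (\ref{match}) gives (\ref{mom}). Every implied constant is bounded
by a polynomial in moments of $|Y|$ of order at most $\ell+3$, and so by a
polynomial in $A$. \qed

\bigskip
\noindent{\bf References}

\parindent0pt
\parskip4pt

Athans, M., Whiting, R. and Gruber, M. (1977). A suboptimal estimation algorithm
with probabilistic editing for false measurements with applications to target
tracking with wake phenomena. {\em IEEE Trans. Auto. Contr.} {\bf AC-22}, 372--384.

Chen, Y. and Ryzhov, I.O. (2020). Consistency analysis of sequential learning under
approximate Bayesian inference. {\em Oper. Res.} {\bf 68}, 295--307.

Cowell, R.G., Dawid, A.P. and Sebastiani, P. (1996). A comparison of sequential
learning methods for incomplete data. In {\em Bayesian Statistics 5}, pp. 533--541.
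Oxford: Clarendon Press.

Dehaene, G. and Barthelm\'e, S. (2018). Expectation propagation in the large data
limit. {\em J. R. Statist. Soc.} B {\bf 80}, 199--217.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families.
{\em Ann. Statist.} {\bf 7}, 269--281.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic
localization scheme. {\em Geom. Funct. Anal.} {\bf 23}, 532--569.

Fabian, V. (1978). On asymptotically efficient recursive estimation.
{\em Ann. Statist.} {\bf 6}, 854--866.

Hjort, N.L. and Titterington, D.M. (2026). On Expectation Propagation and the
Probabilistic Editor in some simple mixture problems. arXiv:2602.19709. Manuscript
dated October 2010.

Julier, S.J. and Uhlmann, J.K. (2004). Unscented filtering and nonlinear
estimation. {\em Proc. IEEE} {\bf 92}, 401--422.

Kushner, H.J. (1967). Approximations to optimal nonlinear filters.
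{\em IEEE Trans. Auto. Contr.} {\bf AC-12}, 546--556.

Lee, J., Choi, J. and Chae, M. (2025). Online Bernstein--von Mises theorem.
arXiv:2504.05661.

Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the
one-pass regime: frequentist validity and uncertainty quantification.
arXiv:2604.27442.

Minka, T. (2001). Expectation Propagation for approximate Bayesian inference. In
{\em Proc. 17th Conf. Uncertainty in AI}, pp. 362--369.

M\"oller, H.M. (1979). Lower bounds for the number of nodes in cubature formulae.
In {\em Numerische Integration}, Ed. G. H\"ammerlin, pp. 221--230. Basel:
Birkh\"auser.

Opper, M. (1998). A Bayesian approach to on-line learning. In {\em On-line Learning
in Neural Networks}, Ed. D. Saad, pp. 363--378. Cambridge University Press.

Reiers{\o}l, O. (1941). Confluence analysis by means of lag moments and other
methods of confluence analysis. {\em Econometrica} {\bf 9}, 1--24.

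Stephens, M. (1997). {\em Bayesian Methods for Mixtures of Normal Distributions.}
D.Phil. dissertation, University of Oxford.

Stroud, A.H. (1971). {\em Approximate Calculation of Multiple Integrals.}
Englewood Cliffs, NJ: Prentice-Hall.

\end{document}
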